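# A Short Proof of Bandwidth Convergence for Class Indicators on Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling theoretic approach to semi-supervised learning models class indicators as bandlimited signals on a similarity graph. Anis, El Gamal, Avestimehr and Ortega supported this model with a limit theorem: the suitably scaled $m$-th order bandwidth estimate of an indicator converges to the supremum of the data density on the class boundary. Their argument expands the $m$-th power of the graph Laplacian into $2^m$ terms and evaluates the resulting integrals. We give a short proof that needs no such expansion and treats separable and nonseparable classes together. The upper bound holds because powers of the Laplacian do not carry the indicator's variation into regions denser than the boundary. The lower bound holds because a low-pass signal cannot jump across many pairs of close, high-degree nodes. The proof also works under weaker rate conditions than the original ones.

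## I. Introduction

Graph-based semi-supervised learning predicts missing labels by assuming that labels vary slowly on a graph built from the data. One way to quantify slow variation is the *bandwidth* of the label signal, the largest Laplacian eigenvalue present in it. Bandwidth determines how many labels suffice for exact reconstruction [3], so it is natural to ask what it says about the distribution of the data.

Anis, El Gamal, Avestimehr and Ortega [1] gave an answer for a bandwidth estimate based on the quadratic form $f^TL^mf$, where $L$ is the graph Laplacian and $f$ is a class indicator. In their main result, Theorems 1 and 2 of [1], the sample size $n$ and the order $m$ grow while the kernel width $\sigma$ shrinks. The limit is the supremum of the density over the boundary of the class. To reach it, they compute the leading term of the expectation of $f^TL^mf$.

The estimate, however, is an $m$-th root, and taking that root discards most of the computed information. It is enough to answer two questions:

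- Why does the indicator have negligible energy at frequencies above the largest boundary density?
- Why does it have appreciable energy at frequencies close to that value?

Our contributions are as follows.

- *A direct proof.* Each question is answered by one deterministic inequality on the finite graph. Probability is used only for the degrees, the expected cut and the number of samples in small balls. None of these depends on $m$.
- *Weaker conditions.* We need only $m\sigma\to0$ and $n\sigma^d/\log n\to\infty$ in dimension $d$, and we use no second derivatives of the density.

Section II fixes the setting and Section III compares the argument with earlier work. The theorems are stated in Section IV and proved in Section V. Section VI concludes.

## II. Preliminaries

### A. Data models

The labeled samples $(X_i,f_i)\in\mathbb R^d\times\{0,1\}$, $1\le i\le n$, are independent and identically distributed. The density $p$ of $X_i$ is bounded by $p_{\max}$ and is Lipschitz with constant $\ell>0$. The label $1$ has positive probability. We use the two models of [1].

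*1) The separable model.* A smooth hypersurface $\partial S$ has the class $S$ on one side and $S^c$ on the other, and $f_i=1$ exactly when $X_i\in S$. We write $f=\mathbf 1_S$.

The radius of curvature of $\partial S$ is at least $\tau>0$, in the sense used in [1, Appendix A, Definition 1]. That is, the principal curvatures are at most $1/\tau$ in absolute value, and the normal coordinates
$$(s,t)\mapsto s+t\nu(s),\qquad s\in\partial S,\quad |t|<\tau,$$
are injective, where $\nu$ is the unit normal. In particular, an open ball of radius less than $\tau$ tangent to $\partial S$ lies within one class. We do not assume that $\partial S$ is compact. The Appendix shows why injectivity belongs to the hypothesis.

*2) The nonseparable model.* A sample belongs to the class $A$ with probability $\alpha_A\in(0,1)$, and $f=\mathbf 1_A$ records membership. The class conditional densities $p_A$ and $p_{A^c}$ are continuous, and $p=\alpha_Ap_A+(1-\alpha_A)p_{A^c}$. The role of the boundary is played by the overlap region
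$$\partial A=\{x:p_A(x)p_{A^c}(x)>0\}.$$
A supremum of $p$ over the empty set is taken to be $0$.

### B. Graph construction

Let $K_{\sigma^2}(x,y)=(2\pi\sigma^2)^{-d/2}e^{-|x-y|^2/2\sigma^2}$. Distinct nodes $i,j$ are joined with weight $K_{\sigma^2}(X_i,X_j)$. The Laplacian is $L=\frac1n(D-W)$, where $D$ and $W$ are the degree and weight matrices. Self-loops do not change $L$, so we define, for all $i$ and $j$ including $i=j$,
$$a_{ij}=\frac1nK_{\sigma^2}(X_i,X_j),\qquad q_i=\sum_ja_{ij},\qquad r_{ij}=\frac{|X_i-X_j|}{\sigma}.$$
Then $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$.

Signals carry the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. The matrix $(a_{ij})$ is positive semidefinite, because the Gaussian kernel has a positive Fourier transform. Hence
$$0\le\langle v,Lv\rangle=\frac1{2n}\sum_{i,j}a_{ij}(v_i-v_j)^2\le\frac1n\sum_iq_iv_i^2.\tag{1}$$

### C. Estimating bandwidth

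Put $\mu_k=\langle f,L^kf\rangle$. The $m$-th order bandwidth estimate [1], [3] is
$$\omega_m(f)=(\mu_m/\mu_0)^{1/m}.$$
On a fixed graph it increases with $m$ to the bandwidth $\omega(f)$.

### D. Focus of this paper

To treat both models at once, define
$$(M,\rho)=\begin{cases}\big(\sup_{\partial S}p,\ \sigma\big)&\text{in the separable model},\\ \big(\sup_{\partial A}p,\ 1\big)&\text{in the nonseparable model}.\end{cases}$$
By the law of large numbers, $\mu_0$ tends in probability to a positive constant. Thus $\mu_0^{1/m}\to1$, and our task is to prove that $(\mu_m/\rho)^{1/m}\to M$ in probability.

## III. Related work and connections

### A. Cuts and bandwidth estimates

The moment $\mu_1$ is a rescaled graph cut. Limits of cuts were found by Narayanan, Belkin and Niyogi [4] and by Maier, von Luxburg and Hein [5]. We need only an upper bound of the right order, which we prove directly.

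For growing $m$, the only earlier proof we know is that of [1], sketched for the separable model in [2]. It writes $\mu_m$ as a V-statistic of order $m+1$, converts this to a U-statistic, and reduces the $2^m$ integrals in its mean by Gaussian convolution. In the separable model it then replaces the boundary by tangent half-spaces and arrives at an alternating binomial sum. None of these steps is needed here.

**Table I. Comparison of the two proofs, with $C=2/(2\pi)^{d/2}$.**

| Work | Condition on $n$ | Condition on $\sigma$ | Random quantities estimated |
|---|---|---|---|
| [1], separable | $n\sigma^{md+1}/(m^2C^m)\to\infty$ | $m2^m\sigma\to0$ | V-statistic of order $m+1$ |
| [1], nonseparable | $n\sigma^{md}/(m^2C^m)\to\infty$ | $m2^m\sigma^2\to0$ | V-statistic of order $m+1$ |
| This work, both models | $n\sigma^d/\log n\to\infty$ | $m\sigma\to0$ | Degrees, cut, counts in balls |

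### B. Localization and regularity

Our two inequalities adapt known ideas. The exponential weight in Lemma 4 is the device of Combes and Thomas [6].

Lemma 5 rests on the principle that eigenvectors of $D-W$ inherit the regularity of the kernel when the eigenvalue stays away from the degrees. For fixed $\sigma$, this principle is central to the analysis of spectral clustering by von Luxburg, Belkin and Bousquet [7]. We apply it locally and to a whole frequency band, using the spectral gap argument familiar from the Davis–Kahan theorem [8]. Calder, García Trillos and Lewicka [9] prove regularity estimates at distances above the kernel width, whereas Lemma 5 concerns distances below it.

No result from these papers is assumed in what follows.

## IV. Main results and discussion

Throughout, $n\to\infty$, $\sigma\to0$ and $m\to\infty$, subject to
$$m\sigma\to0,\qquad \frac{n\sigma^d}{\log n}\to\infty.\tag{2}$$

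**Theorem 1.** *In the separable model, under (2),*
$$\sigma^{-1/m}\,\omega_m(\mathbf 1_S)\longrightarrow\sup_{s\in\partial S}p(s)\quad\text{in probability}.$$

**Theorem 2.** *In the nonseparable model, under (2),*
$$\omega_m(\mathbf 1_A)\longrightarrow\sup_{x\in\partial A}p(x)\quad\text{in probability}.$$

**Remark 1.** These statements contain Theorems 1 and 2 of [1], whose rate conditions are listed in Table I. Either original condition on $\sigma$ implies $m\sigma\to0$, since $m\sigma\le m2^m\sigma$ and $(m\sigma)^2\le m2^m\sigma^2$. Either original condition on $n$ eventually gives $n\sigma^{md}\ge C^m$, and hence
$$n\sigma^d\ge Cn^{1-1/m}\ge C\sqrt n.$$

The original conditions force $\sigma$ to decay more slowly than every power of $n$. Condition (2) allows, for example, $\sigma=n^{-x/d}$ with $0<x<1$ and $m=\lceil\log n\rceil$.

## V. Proofs

We first collect three estimates on the sample, then prove the two deterministic inequalities, and finally combine them. We write "w.h.p." for "with probability tending to one", and $Z$ for a standard Gaussian vector in $\mathbb R^d$.

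The only concentration result we use is Bernstein's inequality [10, Ch. 2], in the following form. If $Y$ is a sum of independent variables with values in $[0,\beta]$, then for $y>0$,
$$\Pr\big(|Y-\mathbb EY|\ge y\big)\le2\exp\left(-\frac{y^2}{2\beta(\mathbb EY+y)}\right).\tag{3}$$

### A. Estimates on the sample

**Lemma 1 (Degrees).** *Let $B=e\,2^{d/2}(p_{\max}+1)$ and fix $\epsilon>0$. Then w.h.p., for all $i$,*
$$|q_i-p(X_i)|\le\epsilon\qquad\text{and}\qquad\sum_ja_{ij}e^{r_{ij}}\le B.\tag{4}$$

*Proof.* Given $X_i$, the degree $q_i$ is a sum of independent variables in $[0,1/(n\sigma^d)]$. Its conditional mean is
$$a_{ii}+(1-1/n)\,\mathbb E_Z\,p(X_i+\sigma Z)=p(X_i)+o(1),$$
uniformly in $X_i$, because $p$ is bounded and Lipschitz. By (3) and a union bound, the first inequality fails for some $i$ with probability at most $2n\exp(-c_\epsilon n\sigma^d)$, where $c_\epsilon>0$. This tends to $0$ by (2).

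Since $r-r^2/2\le1-r^2/4$, we have $a_{ij}e^{r_{ij}}\le e\,2^{d/2}\,\frac1nK_{2\sigma^2}(X_i,X_j)$. The second inequality therefore follows from the first, applied with width $\sqrt2\sigma$ and tolerance $1$. ∎

**Lemma 2 (Cut).** $\mathbb E\mu_1=O(\rho)$.

*Proof.* By (1),
$$\mathbb E\mu_1\le\mathbb E\big[K_{\sigma^2}(X_1,X_2)(f_1-f_2)^2\big]\le p_{\max},$$
which settles the nonseparable model.

In the separable model, let $T(r)$ be the integral of $p^2$ over the points within distance $r$ of $\partial S$. Points $x,y$ in different classes satisfy $\operatorname{dist}(x,\partial S)\le|x-y|$. Using $2p(x)p(y)\le p(x)^2+p(y)^2$ and symmetry, we get
$$\mathbb E\mu_1\le\iint K_{\sigma^2}(x,y)\,|1_S(x)-1_S(y)|\,p(x)^2\,dy\,dx\le\mathbb E\,T(\sigma|Z|).$$
It remains to show that $T(r)\le C'r$ for a constant $C'$. Since $T\le p_{\max}$, we may assume $r\le\tau/2$.

Let $I=[-\tau/2,\tau/2]$ and $g_s(t)=p(s+t\nu(s))$. The maximum of a function is at most its mean plus its total variation, so
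$$\max_Ig_s^2\le\left(\frac{p_{\max}}\tau+2\ell\right)\int_Ig_s(t)\,dt.$$
On $\partial S\times I$, the normal coordinates have Jacobian $\prod_k(1-t\kappa_k)\in[2^{-d},2^d]$, where the $\kappa_k$ are the principal curvatures. Injectivity then gives $\int_{\partial S}\int_Ig_s\,dt\,ds\le2^d\int p=2^d$. Therefore
$$T(r)\le2^d\cdot2r\int_{\partial S}\max_Ig_s^2\,ds\le2\cdot4^d\left(\frac{p_{\max}}\tau+2\ell\right)r.\qquad∎$$

**Lemma 3 (Close pairs).** *Let $0<\epsilon<M$. There is $c>0$ such that, for every fixed $\delta\in(0,\frac12]$, w.h.p. there are at least $c\delta\rho n$ disjoint pairs $(i,j)$ with*
$$f_i\ne f_j,\qquad r_{ij}\le\delta,\qquad p(X_i)>M-\epsilon.$$

*Proof.* Choose a point of $\partial S$, respectively $\partial A$, and a small neighborhood $U$ of it on which $p>M-\epsilon$. Put $h=\delta\sigma$. We claim that for small $h$, the set $U$ contains $N\ge c_1\delta\rho h^{-d}$ disjoint open balls of diameter $h$, in each of which each class has probability mass at least $c_2h^d$. Here $c_1,c_2>0$ do not depend on $\delta$ or $\sigma$.

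- In the nonseparable model, take $U$ so small that $p_A$ and $p_{A^c}$ are bounded away from zero on it. Center the balls on a grid of spacing $h$. This gives at least $c_1h^{-d}$ balls.
- In the separable model, $\partial S$ is locally a graph over a hyperplane. Center the balls at the points of $\partial S$ above a grid of spacing $h$. This gives at least $c_1h^{1-d}$ balls. Each contains two balls of radius $h/4$ that touch $\partial S$ at its center, one in each class.

For large $n$ we have $N\le1/(c_2h^d)\le n$. By (3), every ball contains at least $c_2nh^d/2$ samples of each class, except with probability at most $4n\exp(-c_2nh^d/12)\to0$. Pair samples of opposite classes within each ball, and take $c=c_1c_2/2$. ∎

### B. The upper bound

In both models, almost surely,
$$f_i\ne f_j\quad\Longrightarrow\quad p(X_i)\le M+\ell\sigma r_{ij}.\tag{5}$$
To see this, it suffices to find a point with $p\le M$ on the segment from $X_i$ to $X_j$. In the separable model, the segment meets $\partial S$. In the nonseparable model, it almost surely meets both open sets $\{p_A>0\}$ and $\{p_{A^c}>0\}$. Being connected, it then contains either a point of their intersection $\partial A$ or a point outside their union, where $p=0$.

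**Lemma 4.** *Let $0<\epsilon\le1$ and $b=M+2\epsilon$. If (4) and (5) hold, then*
$$\frac{\mu_m}{b^m}\le\frac{\mu_1}{b}+m\left(\frac{2B}b\right)^{2m}e^{-2\epsilon/(\ell\sigma)}.\tag{6}$$

*Proof.* Define the weights
$$\phi_i=\exp\left(\frac{M-p(X_i)}{\ell\sigma}\right).$$
By (5), $|f_i-f_j|\le\phi_ie^{r_{ij}}$, so (4) gives $|Lf|\le B\phi$ entrywise. The Lipschitz condition gives $\phi_j\le\phi_ie^{r_{ij}}$. Thus $|v|\le\phi$ implies $|v_i-v_j|\le2\phi_ie^{r_{ij}}$, and hence $|Lv|\le2B\phi$. By induction,
$$|L^kf|\le(2B)^k\phi\qquad(k\ge1).\tag{7}$$

For $x\ge0$ we have $x^k(x-1)\le x^{2k}(x-1)$. Apply this to the eigenvalues of $L/b$, and then use (1):
$$\frac{\mu_{k+1}}{b^{k+1}}-\frac{\mu_k}{b^k}\le\frac{\langle L^kf,(L-b)L^kf\rangle}{b^{2k+1}}\le\frac1{b^{2k+1}}\cdot\frac1n\sum_i(q_i-b)(L^kf)_i^2.$$
A term of the last sum can be positive only if $q_i>b$. In that case $p(X_i)>M+\epsilon$, so $\phi_i\le e^{-\epsilon/(\ell\sigma)}$. By (7) and $q_i\le B$, the right side is therefore at most $(2B/b)^{2k+1}e^{-2\epsilon/(\ell\sigma)}$. Sum over $1\le k<m$, noting that $2B\ge b$. ∎

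### C. The lower bound

For a family $\mathcal P$ of disjoint pairs of nodes, define the seminorm
$$[v]=\Big(\frac1n\sum_{(i,j)\in\mathcal P}(v_i-v_j)^2\Big)^{1/2}.$$
Since the pairs are disjoint, $[v]\le\sqrt2\,\|v\|$.

**Lemma 5.** *Assume (4), and let $t>0$ and $0<\delta\le\frac12$. Suppose that every $(i,j)\in\mathcal P$ satisfies $r_{ij}\le\delta$ and $q_i\ge t+\epsilon$. Then for all $m\ge1$,*
$$[f]\le\frac{5\delta}\epsilon\sqrt{B\mu_1}+\sqrt{\frac{2\mu_m}{t^m}}.\tag{8}$$

*Proof.* For any signal $v$ and any $(i,j)\in\mathcal P$,
$$(Lv)_i-(Lv)_j=q_i(v_i-v_j)+E_{ij},\qquad E_{ij}=\sum_k(a_{ik}-a_{jk})(v_j-v_k).$$
So $L$ multiplies the jump across the pair by $q_i$, up to an error that we now bound. We have
$$\left|\log\frac{a_{ik}}{a_{jk}}\right|=\frac{|r_{ik}^2-r_{jk}^2|}2\le\delta(r_{jk}+1).$$
By convexity of the exponential and $2\delta\le1$,
$$\left|\frac{a_{ik}}{a_{jk}}-1\right|\le e^{\delta(r_{jk}+1)}-1\le2\delta\,e^{(r_{jk}+1)/2}.$$
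The Cauchy–Schwarz inequality and (4) now give
$$E_{ij}^2\le4eB\delta^2\sum_ka_{jk}(v_j-v_k)^2.$$
Each $j$ occurs in at most one pair, so (1) yields $\frac1n\sum_{\mathcal P}E_{ij}^2\le8eB\delta^2\langle v,Lv\rangle$. Put $\gamma=t+\epsilon$. Since $8e<25$, the triangle inequality gives
$$\gamma[v]\le[Lv]+5\delta\sqrt{B\langle v,Lv\rangle}.\tag{9}$$

Let $u$ be the orthogonal projection of $f$ onto the eigenspaces of $L$ with eigenvalues at most $t$. For $v=L^ku$ we have $\langle v,Lv\rangle\le t^{2k}\mu_1$, so (9) implies
$$\frac{[L^ku]}{\gamma^k}-\frac{[L^{k+1}u]}{\gamma^{k+1}}\le5\delta\sqrt{B\mu_1}\,\frac{t^k}{\gamma^{k+1}}.$$
Sum over $k\ge0$. The left side telescopes to $[u]$, because $[L^ku]\le\sqrt2\,t^k\|u\|$ and $t<\gamma$. Hence $[u]\le5\delta\sqrt{B\mu_1}/\epsilon$.

The remainder $f-u$ involves only eigenvalues above $t$, so $[f-u]^2\le2\|f-u\|^2\le2\mu_m/t^m$. The inequality $[f]\le[u]+[f-u]$ gives (8). ∎

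### D. Proof of Theorems 1 and 2

Fix $\epsilon,\eta\in(0,1)$, with $3\epsilon<M$ if $M>0$. By Lemma 2 and Markov's inequality, there is a constant $R$ such that $\mu_1\le R\rho$ with probability at least $1-\eta$. We work on this event, intersected with (4) and (5).

Since $m\sigma\to0$, the last term of (6) equals $\exp\big(-(2\epsilon/\ell-o(1))/\sigma\big)$. It is eventually at most $\sigma\le\rho$. Lemma 4 then gives
$$\frac{\mu_m}\rho\le\left(\frac R{2\epsilon}+1\right)(M+2\epsilon)^m.\tag{10}$$

If $M=0$, no lower bound is needed. Otherwise take $c$ from Lemma 3 and set
$$t=M-3\epsilon,\qquad\delta=\min\left\{\frac12,\ \frac{c\epsilon^2}{100BR}\right\}.$$
Let $\mathcal P$ be the family of pairs that Lemma 3 provides w.h.p. These pairs satisfy $q_i\ge M-2\epsilon=t+\epsilon$, and $[f]\ge\sqrt{c\delta\rho}$. By the choice of $\delta$, the first term on the right of (8) is at most $\frac12\sqrt{c\delta\rho}$. Lemma 5 therefore gives
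$$\frac{\mu_m}\rho\ge\frac{c\delta}8\,(M-3\epsilon)^m.\tag{11}$$

The prefactors in (10) and (11) are positive and independent of $n$, $\sigma$ and $m$, so their $m$-th roots tend to $1$. Consequently,
$$\limsup\ \Pr\Big(\big|(\mu_m/\rho)^{1/m}-M\big|>4\epsilon\Big)\le\eta.$$
Since $\epsilon$ and $\eta$ can be arbitrarily small, $(\mu_m/\rho)^{1/m}\to M$ in probability. By Section II-D, both theorems follow. ∎

## VI. Discussions and future work

The proof explains why the two models have the same form of limit. Across a close pair of nodes, the Laplacian approximately multiplies the jump of a signal by the local degree, and the degree approximates the density. The growth rate of $\mu_m$ is therefore the largest density at which the labels jump. The models differ only in the number of jumps, which is of order $n\sigma$ along a hypersurface and of order $n$ in an overlap region. This accounts for the factor $\sigma^{-1/m}$ in Theorem 1.

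Inequality (11) holds for all orders $m$ on a single event. Letting $m\to\infty$ on the fixed graph shows that, for every $\epsilon>0$, the exact bandwidth satisfies $\omega(f)\ge M-\epsilon$ w.h.p. This is the lower half of Conjecture 1 of [1]. Our upper bound requires $m\sigma\to0$ and does not give the other half. The behavior of $\omega_m(f)$ for $m$ of order $1/\sigma$ and beyond is a natural next question.

## Appendix: The curvature hypothesis

This appendix is not used in the proofs. Both [1] and Section II-A take the curvature hypothesis to include injectivity of the normal coordinates. With a bound on the principal curvatures alone, Theorem 1 would be false even at the original rates.

Let $p$ be the standard Gaussian density on $\mathbb R^2$. For each $k\ge1$, cut the strip $k\le x_1<k+1$ into $2^{k^4}$ parallel strips of equal width. Assign these alternately to $S$ and $S^c$, and put the half-plane $x_1<1$ in $S^c$. The boundary is a locally finite union of lines, so its curvature is zero.

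Take $m=k$ and $\sigma=2^{-k^4}$. Every point of $S\cap([k,k+1)\times[0,1])$ has a $\sigma\times\sigma$ square of $S^c$ within distance $3\sigma$. Hence
$$\int_S\int_{S^c}K_{\sigma^2}(x,y)\,p(x)p(y)\,dy\,dx\ge e^{-O(k^2)}.$$
For fixed $k$, the moment $\mu_1$ converges in probability to this integral as $n\to\infty$. If $n$ grows fast enough with $k$, the rate conditions of [1] hold, and yet w.h.p.
$$\sigma^{-1/m}\omega_m(\mathbf 1_S)\ge\sigma^{-1/m}\omega_1(\mathbf 1_S)\ge\sigma^{-1/m}\mu_1\ge2^{k^3}e^{-O(k^2)}\to\infty.$$
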